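\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\diam}{diam}
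\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Sharp exponents for the suboptimality of the empirical minimum\\ of Wasserstein-Lipschitz objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $V(x,\mu)$ be an objective which depends, possibly nonlinearly, on the law $\mu$ of a latent variable in $[0,1]^q$, $q\ge3$. We compare the $L^1$-error of the empirical minimum with that of the best estimator of $\inf_xV(x,\mu)$, both in the worst case over all laws. We assume that, uniformly in $x$, $V(x,\cdot)$ is Lipschitz and semiconcave of order $p\in[1,2]$ for the $L^1$-Wasserstein distance; for $p=1$ this is just the Lipschitz property. We prove that if some estimator converges at rate $n^{-\alpha}$, $1/q\le\alpha\le1/2$, then the empirical minimum converges at rate $n^{-\beta+o(1)}$, where
$$\beta=\frac{\alpha}{1+(\alpha/p-1/q)_+},$$
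and that this exponent is sharp for all $p$, $q$ and $\alpha$. Consequently, for every Wasserstein-Lipschitz functional whose empirical version has convergence exponent $1/q$, no estimator has a better exponent. For $p=2$, the empirical minimum has the minimax exponent for every objective if and only if $q\le4$. We give applications to Monte Carlo calibration with fast-growing functions, to pairwise losses and stochastic control, and to generative models.
\end{abstract}

\noindent\textbf{\textit{Keywords--}} Stochastic optimization, Empirical measure, Minimax rates, Wasserstein distance

\section{Introduction}

Many optimization problems have an objective $V(x,\mu)$ which depends on a parameter $x$ and on the law $\mu$ of a $q$-dimensional random variable $Z$. The classical case is the linear one, $V(x,\mu)=\E[v(x,Z)]$. The dependence on $\mu$ is nonlinear in calibration, where $V(x,\mu)=|\E[v(x,Z)]|^2$, in risk-averse optimization \cite{dentcheva}, in ranking \cite{clemencon}, in mean field control \cite{daudin} and in min-max problems. Given i.i.d. samples $Z_1,\ldots,Z_n$, the usual approximation of the optimal value $V^\star(\mu):=\inf_xV(x,\mu)$ is the empirical minimum
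$$V^\star(\mu_n)=\inf_xV(x,\mu_n),\qquad \mu_n:=\frac1n\sum_{i=1}^n\delta_{Z_i}.$$

Bras \cite{bras} studied its $L^1$-error for linear objectives with fast growth. He gave the bound $n^{-1/q+o(1)}$ for $q\ge3$, based on the rate of convergence of $\mu_n$ in Wasserstein distance \cite{fournier}, and argued from the sharpness of that rate that nothing better should be expected in general. This raises a question about each particular problem. When the empirical minimum converges slowly, is the optimal value really hard to estimate, or could the same samples be put to much better use?

We answer this question at the level of exponents, for errors taken in the worst case over all laws on $[0,1]^q$ and for objectives which are Wasserstein-Lipschitz uniformly in $x$. The answer involves the latent dimension $q$ and the order $p\in[1,2]$ of semiconcavity of $V(x,\cdot)$. Roughly speaking, the empirical minimum with $n$ samples matches any estimator with $k\le n$ samples up to the additive error
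\begin{equation}\label{eq:intro}
\Big(\frac kn\,k^{-1/q}\Big)^p,
\end{equation}
and this error really occurs. It disappears in the limiting case of objectives which are linear or concave in $\mu$. For example, suppose that the optimal value can be estimated at rate $n^{-1/2}$. The worst possible exponent of the empirical minimum is then exactly
$$\frac{q}{3q-2}\quad\text{for Lipschitz objectives }(p=1),\qquad \min\Big\{\frac12,\frac{2q}{5q-4}\Big\}\quad\text{for smooth objectives }(p=2).$$

Comparisons between plug-in and optimal estimators have mostly been obtained for one functional at a time, or under a symmetry assumption. For the Wasserstein distance itself, Niles-Weed and Rigollet \cite{nwr} proved the minimax lower bound $(n\log n)^{-1/q}$; see also \cite{liang,kato}. Our result extends their conclusion, with $n^{o(1)}$ in place of the logarithm, to every Wasserstein-Lipschitz functional whose plug-in estimator has exponent $1/q$. On finite alphabets, Valiant \cite{valiant} showed that a canonical test is nearly optimal for all continuous symmetric properties, and \cite{jiao,wu} showed that for the entropy and certain power sums, optimal estimators with $n$ samples behave like the plug-in estimator with $n\log n$ samples. We assume no symmetry. The closest argument of comparable generality that we know of is the converse lemma of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{ssss}. It uses the fact that $k$ draws from $\mu_n$ are distributed as draws from $\mu$ unless an index is repeated, and leads to $k^2/n$ in place of \eqref{eq:intro}. The optimality of the empirical \emph{decision} in finite-dimensional problems is a different question, studied in \cite{lam,yang}.

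Our proof uses three known ideas: moment matching through the duality with polynomial approximation \cite{lepski}, the hiding of many light atoms behind a few heavy ones \cite{valiant,wu}, and the dyadic analysis of empirical measures \cite{dudley,fournier}. The new step is a multiscale matching in which mass is moved only locally and whose output can be matched again. Locality gives the factor $k^{-1/q}$ in \eqref{eq:intro}, and iteration gives the power $p$.

Section \ref{sec:main} contains the assumptions and the results, and Section \ref{sec:app} the applications. The upper bound is proved in Section \ref{sec:proof} and its sharpness in Section \ref{sec:sharp}.

\bigskip

\textsc{Notations}

We write $|\cdot|$ for the supremum norm of a vector. The latent space $\cZ$ is $[0,1]^q$ with the distance $|z-z'|$, where $q\ge3$ is an integer. We also allow $q=\infty$, which means that $\cZ$ is a standard Borel space with the distance $\mathbf 1_{z\ne z'}$, and we set $1/\infty=0$. On the set $\mathcal P(\cZ)$ of Borel probability measures we use
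$$\W(\mu,\nu):=\sup\Big\{\int g\,d(\mu-\nu):\ g\text{ Borel and $1$-Lipschitz}\Big\}\le1.$$
This is the $L^1$-Wasserstein distance if $q<\infty$ and the total variation distance if $q=\infty$.

For a signed measure $\xi$, we denote its positive and negative parts by $\xi^+$ and $\xi^-$, the mass of $\xi^++\xi^-$ by $|\xi|_\var$, and its image under a map $\gamma$ by $\gamma_\#\xi$.

Outside Section \ref{sec:app}, $c$ and $C$ are positive constants depending only on $q$, whose values may differ between occurrences. For $n\ge3$ we write $a_n$ for a quantity of the form $\exp(C\sqrt{\log n}\,\log\log n)$. Thus $a_n=o(n^\varepsilon)$ for all $\varepsilon>0$.

\section{Main results}\label{sec:main}

Let $\cX$ be any nonempty set and let $V:\cX\times\mathcal P(\cZ)\to\R$. We assume that $V^\star(\mu):=\inf_{x\in\cX}V(x,\mu)$ is finite. If $q=\infty$, we also assume that $V^\star$ is measurable; for $q<\infty$ our hypothesis below makes it continuous. The error of the empirical minimum and the minimax error are
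$$\cE_n:=\sup_{\mu\in\mathcal P(\cZ)}\E|V^\star(\mu_n)-V^\star(\mu)|,\qquad \cM_n:=\inf_T\sup_{\mu\in\mathcal P(\cZ)}\E|T(Z_1,\ldots,Z_n)-V^\star(\mu)|.$$
The infimum is over all measurable $T:\cZ^n\to\R$, which may be tailored to $V$. Clearly $\cM_n\le\cE_n$.

For $p\in[1,2]$, our hypothesis is the following.
\begin{itemize}
\item[$(H_p)$] For every $x\in\cX$ and $\mu\in\mathcal P(\cZ)$, there is a Borel $1$-Lipschitz function $g$ such that
\begin{equation}\label{eq:H}
\forall\nu\in\mathcal P(\cZ),\qquad V(x,\nu)\le V(x,\mu)+\int g\,d(\nu-\mu)+\W(\mu,\nu)^p.
\end{equation}
\end{itemize}
Every objective which is $1$-Lipschitz in $\mu$ satisfies $(H_1)$ with $g=0$. Taking $\cX$ to be one point, this covers every $1$-Lipschitz functional of $\mu$. Hypothesis $(H_2)$ is a form of the Lipschitz and semiconcavity assumptions used in \cite{daudin}. We denote by $(H_\infty)$ the limiting hypothesis in which the last term of \eqref{eq:H} is absent. Other constants in \eqref{eq:H} are handled by rescaling $V$.

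Since $\W\le1$, each of these hypotheses implies
\begin{equation}\label{eq:lip}
|V^\star(\mu)-V^\star(\nu)|\le2\W(\mu,\nu).
\end{equation}
For $q<\infty$, the bound $\E\W(\mu_n,\mu)\le Cn^{-1/q}$ of \cite[Theorem 1]{fournier} then gives $\cE_n\le Cn^{-1/q}$. We define
$$\beta_{p,q}(\alpha):=\frac{\alpha}{1+(\alpha/p-1/q)_+}.$$

\begin{theorem}\label{thm:main}
Let $3\le q\le\infty$ and assume $(H_p)$ for some $p\in[1,2]\cup\{\infty\}$. Then:
\begin{enumerate}[label=(\alph*)]
\item For all integers $n\ge3$ and $1\le k\le n$,
\begin{equation}\label{eq:main}
\cE_n\le a_n\left[\max_{1\le\ell\le k}\sqrt{\frac\ell k}\,\cM_\ell+\frac1{\sqrt k}+\Big(\frac kn\,k^{-1/q}\Big)^p\right],
\end{equation}
where the last term is absent if $p=\infty$.
\item If $\cM_\ell\le A\ell^{-\alpha}$ for all $\ell\ge1$, where $0<\alpha\le1/2$, then for all $n\ge3$,
$$\cE_n\le(1+A)\,a_n\,n^{-\beta_{p,q}(\alpha)}.$$
\end{enumerate}
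\end{theorem}

The exponent cannot be improved, even if the empirical minimum is only evaluated at the uniform law.

\begin{theorem}\label{thm:sharp}
Let $3\le q<\infty$, $p\in[1,2]\cup\{\infty\}$ and $1/q\le\alpha\le1/2$. There is an objective satisfying $(H_p)$ such that $\cM_n\le Cn^{-\alpha}$ for all $n$ and, for $\mu$ uniform on $[0,1]^q$ and all large $n$,
$$\E|V^\star(\mu_n)-V^\star(\mu)|\ge c\,n^{-\beta_{p,q}(\alpha)}.$$
If $\alpha>p/q$, it can be taken of the form $V(x,\mu)=|\int v(x,z)\mu(dz)|^p+w(x)$, where $v$ and $w$ are real-valued and bounded and $v(x,\cdot)$ is Lipschitz uniformly in $x$.
\end{theorem}

The parameter set of this example is a countable union of compact sets of increasing dimensions. The example also satisfies $(H_p)$ for the distance $\mathbf 1_{z\neq z'}$. Since $\beta_{p,q}\to\beta_{p,\infty}$ as $q\to\infty$, the exponent in Theorem \ref{thm:main}(b) cannot be improved for $q=\infty$ either.

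Let $\alpha^\star$ be the supremum of the $\alpha\in[0,1/2]$ such that $\cM_n=O(n^{-\alpha})$, and define $\beta^\star$ in the same way from $\cE_n$. The restriction to $[0,1/2]$ is harmless: by the two-point method, $\cM_n$ is at least of order $n^{-1/2}$ unless $V^\star$ is constant.

\begin{corollary}\label{cor:main}
Let $3\le q<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Under $(H_p)$, if $\beta^\star\le p/q$ then $\alpha^\star=\beta^\star$. In particular, under $(H_1)$ alone, $\beta^\star=1/q$ implies $\alpha^\star=1/q$.
\item The equality $\alpha^\star=\beta^\star$ holds for every objective satisfying $(H_2)$ if and only if $q\le4$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\beta_{p,q}$ is continuous and strictly increasing, and $\beta_{p,q}(\alpha)=\alpha$ exactly when $\alpha\le p/q$. Theorem \ref{thm:main} gives $\beta_{p,q}(\alpha^\star)\le\beta^\star\le\alpha^\star$. This proves (a), and (b) for $q\le4$. For $q\ge5$, apply Theorem \ref{thm:sharp} with $p=2$ and $\alpha=1/2$.
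\end{proof}

\begin{remark}
The results concern the optimal value and not the location of a minimizer, and we do not claim that the factor $a_n$ is sharp. The supremum in $\cM_n$ runs over all laws, including laws with atoms, so estimators which rely on a smooth density are not part of the comparison.
\end{remark}

\section{Applications}\label{sec:app}

In this section the constants, including the one in $a_n$, may depend on the data of the problem.

\subsection{Monte Carlo calibration with fast growth}

Let $3\le q<\infty$, $v:\cX\times\R^q\to\R^d$, $F:\cX\times\R^d\to\R$ and
$$V(x,\mu)=F\Big(x,\int_{\R^q}v(x,z)\,\mu(dz)\Big).$$
In calibration, $v$ is a vector of payoffs, $Z$ is typically Gaussian, and $F(x,y)$ is the squared Euclidean distance from $y$ to the observed prices plus a penalty on $x$. Payoffs often grow exponentially in $z$. The truncation used in \cite{bras} extends Theorem \ref{thm:main} to this case.

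\begin{proposition}
Assume that $\inf_xF(x,0)>-\infty$ and that, for some $A\ge1$ and $\alpha\in(0,1/2]$, the following hold for all $x\in\cX$ and $R\ge1$:
\begin{enumerate}[label=(\roman*)]
\item On $[-R,R]^q$, $v(x,\cdot)$ is bounded by $e^{AR}$ and is $e^{AR}$-Lipschitz.
\item $F(x,\cdot)$ is $\mathcal C^1$, its gradient is $A$-Lipschitz and $|\nabla F(x,0)|\le A$.
\item For every $\ell\ge1$, some estimator of $V^\star$ with $\ell$ samples has $L^1$-error at most $e^{AR}\ell^{-\alpha}$ for all laws on $[-R,R]^q$.
\end{enumerate}
Then, for every law $\mu$ such that $\int e^{\varepsilon|z|^2}\mu(dz)<\infty$ for some $\varepsilon>0$,
$$\E|V^\star(\mu_n)-V^\star(\mu)|\le a_n\,n^{-\beta_{2,q}(\alpha)}.$$
If every $F(x,\cdot)$ is concave, the bound holds with the exponent $\alpha$.
\end{proposition}

\begin{proof}
Let $R=D\sqrt{\log n}$ with $D\ge1$, let $\pi$ be the coordinatewise projection on $[-R,R]^q$ and let $\psi(z)=e^{A(1+|z|)}$. By (i) and (ii), for every law $\nu$ which integrates $\psi$,
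$$|V^\star(\nu)-V^\star(\pi_\#\nu)|\le C\int\psi\,d\nu\int_{|z|>R}\psi\,d\nu.$$
For $\nu=\mu$, and in expectation for $\nu=\mu_n$, the right-hand side is at most $C(\int\psi^2d\mu\int_{|z|>R}\psi^2d\mu)^{1/2}$. This is $O(1/n)$ if $D$ is large enough.

Now identify $[-R,R]^q$ with $[0,1]^q$ by an affine map. By Taylor's formula for $F(x,\cdot)$, the objective $e^{-CR}V$ satisfies $(H_2)$, or $(H_\infty)$ in the concave case. By (iii), its minimax error is at most $\ell^{-\alpha}$. We apply Theorem \ref{thm:main}(b) to $\pi_\#\mu$ and absorb $e^{CR}$ in $a_n$.
\end{proof}

\subsection{Pairwise losses and stochastic control}

Let $H\ge2$, let $v:\cX\times\cZ^H\to[0,1]$ be Borel in its last $H$ variables, and let
\begin{equation}\label{eq:poly}
V(x,\mu)=\int v(x,z_1,\ldots,z_H)\,\mu(dz_1)\cdots\mu(dz_H).
\end{equation}
For $H=2$ this is a pairwise loss, as in ranking. If $x$ is a policy and $z_1,\ldots,z_H$ are the successive noises, it is a control problem with horizon $H$ and i.i.d. noise. Then $V^\star(\mu_n)$ is the value of the model in which the noise is drawn from the data.

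\begin{proposition}
Let $V$ be given by \eqref{eq:poly}, with $V^\star$ measurable, and assume that $\cM_n=O(n^{-\alpha})$ for some $\alpha\in(0,1/2]$.
\begin{enumerate}[label=(\alph*)]
\item On any standard Borel space, $\cE_n\le a_n\,n^{-2\alpha/(2+\alpha)}$. No larger exponent is valid for all such problems, even with $H=2$.
\item If $\cZ=[0,1]^q$ and the $v(x,\cdot)$ are $\mathcal C^2$ with first and second derivatives bounded uniformly in $x$, then $\cE_n\le a_n\,n^{-\beta_{2,q}(\alpha)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi=\nu-\mu$ and consider $\theta\mapsto V(x,\mu+\theta\xi)$ on $[0,1]$. Its derivative at $0$ is $\int g\,d\xi$, where $0\le g\le H$. Its second derivative is a sum of $H(H-1)$ integrals of $v(x,\cdot)$ against products of two copies of $\xi$ and $H-2$ probability measures. Each is at most $|\xi|_\var^2$ in absolute value. So $V/(2H^2)$ satisfies $(H_2)$ with $q=\infty$, and $\beta_{2,\infty}(\alpha)=2\alpha/(2+\alpha)$.

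In case (b), $g$ is $C$-Lipschitz. Using the definition of $\W$ in each of the two variables bounds each integral by $C\W(\mu,\nu)^2$, so $V/C$ satisfies $(H_2)$ in dimension $q$.

Finally, for $p=2$ and $q>2/\alpha$, the objective of Theorem \ref{thm:sharp} has the bounded pairwise loss $v(x,z_1)v(x,z_2)+w(x)$. Letting $q\to\infty$ proves the last claim in (a).
\end{proof}

\subsection{Generative models}

Let $(\nu_x)_{x\in\cX}$ be a family of laws on $[0,1]^q$, $3\le q<\infty$, for instance the output laws of a neural network. The quality of the best fit is $V^\star(\mu)=\inf_x\W(\mu,\nu_x)$. In general this functional is neither convex nor concave.

\begin{proposition}
If all the $\nu_x$ have densities bounded by the same constant $A$, then $\limsup_nn^{1/q+\varepsilon}\cM_n=\infty$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
The objective satisfies $(H_1)$. If $An(2r)^q=1/2$, the $r$-neighbourhood of any $n$ points has $\nu_x$-mass at most $1/2$. Hence $\W(\mu_n,\nu_x)\ge r/2$ for all $x$. Taking $\mu$ in the family gives $\cE_n\ge cn^{-1/q}$, and Corollary \ref{cor:main}(a) applies.
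\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We view $\mu_n$ as $\mu$ plus a noise made of $n$ jumps of mass $1/n$. An estimator with $k$ samples essentially sees only the first $\log n$ moments of the jumps. We reproduce these moments with larger and much rarer jumps, whose total Wasserstein size is about $(k/n)k^{-1/q}$. This would suffice for $p=1$. For $p>1$, semiconcavity bounds the effect of the new noise by $1/K$ times the effect of $K$ times this noise, up to the $p$-th power of its size. The amplified noise is then treated in the same way, with about $k/K^2$ samples.

By \eqref{eq:lip}, after subtracting a constant we may assume that $|V^\star|\le1$ and that all estimators take values in $[-1,1]$. By increasing the constant in $a_n$, we may assume that $n$ exceeds a threshold depending only on $q$. We fix $\mu\in\mathcal P(\cZ)$ and $1\le k\le n$, denote by $\Delta$ the bracket in \eqref{eq:main}, and set
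$$L:=\lfloor\log_2n\rfloor+1,\qquad K:=e^{\sqrt{\log n}},\qquad \eta:=\frac{k}{K^4n}\le K^{-4}.$$
We shall use freely that $K$ dominates every fixed power of $L$, that $n$ dominates every fixed power of $K$, and that $L!$ dominates every fixed power of $n$.

\subsection{Dyadic noises}

Let $\lambda$ be the Lebesgue measure on $I=[0,1)$. Let $\cD_j$ be the partition of $I$ into dyadic intervals of length $2^{-j}$, and let $Q_j(u)\in\cD_j$ be the interval containing $u$. We first order the mass of $\mu$ along a space-filling curve, a device familiar from \cite{platzman}.

\begin{lemma}\label{lem:curve}
There is a Borel map $\gamma:I\to\cZ$ such that $\gamma_\#\lambda=\mu$ and
$$\forall j\ge0,\qquad h_j:=2^{-j}\sum_{Q\in\cD_j}\diam\gamma(Q)\le C2^{-j/q}.$$
\end{lemma}

\begin{proof}
For $q=\infty$, any Borel map with $\gamma_\#\lambda=\mu$ is suitable. For $q<\infty$, there is a $(1/q)$-H\"older surjection $\Gamma:[0,1]\to[0,1]^q$ \cite{milne}. Let $\chi$ be the quantile function of the image of $\mu$ under the Borel map $z\mapsto\min\Gamma^{-1}(z)$, and let $\gamma=\Gamma\circ\chi$. Then $\gamma_\#\lambda=\mu$. Since $\chi$ is monotone, the diameters of the sets $\chi(Q)$, $Q\in\cD_j$, have sum at most $1$. Jensen's inequality gives the bound.
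\end{proof}

For a signed measure $\xi$ of mass zero on $I$, let $\|\xi\|:=\sup_g\int g\circ\gamma\,d\xi$, where $g$ ranges over the Borel $1$-Lipschitz functions on $\cZ$. If $\xi$ is carried by an interval $Q$, then
\begin{equation}\label{eq:local}
\|\xi\|\le\tfrac12|\xi|_\var\diam\gamma(Q).
\end{equation}

For $u\in I$, let $\lambda_j(u)$ be the uniform law on $Q_j(u)$ if $0\le j<L$, and let $\lambda_L(u)=\delta_u$. Define
$$d_j(u):=\lambda_j(u)-\lambda_{j-1}(u),\qquad \zeta(t,u):=\sum_{j=1}^Lt_jd_j(u),\quad t\in\R^L.$$
For $j<L$, the measure $d_j(u)$ has density $2^{j-1}$ on $Q_j(u)$, density $-2^{j-1}$ on the other half of $Q_{j-1}(u)$, and vanishes elsewhere. Moreover
\begin{equation}\label{eq:mart}
\int_Qd_i(u)\,du=0\qquad\text{for }Q\in\cD_{j-1}\text{ and }j\le i\le L.
\end{equation}

For a finitely supported positive measure $\Lambda$ on $\R^L$, let $(t^b,U^b)_b$ be the points of a Poisson process with intensity $\Lambda\otimes\lambda$, and define the noise
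$$\xi_\Lambda:=\sum_b\zeta(t^b,U^b).$$
It is a random signed measure of mass zero, and it is centered by \eqref{eq:mart}. The noise $\xi_{\Lambda+\Lambda'}$ has the law of the sum of independent copies of $\xi_\Lambda$ and $\xi_{\Lambda'}$.

For $s>0$, which will play the role of a sample size, let
$$\tau_j(s):=\max\big\{s^{-1},(2^jK^3s)^{-1/2}\big\}.$$
We denote by $\cA(s)$ the set of finitely supported positive measures $\Lambda$ on $\R^L$, of mass at most $n$, such that:
\begin{enumerate}[label=(A\arabic*)]
\item $\int|t|^2\Lambda(dt)\le\eta/s$, and $|t_j|\le L^{-4}\tau_j(s)$ for all $t\in\supp\Lambda$ and all $j$.
\item If $t\in\supp\Lambda$, $2^i\le s/K^3$ and $t_j\ne0$ for some $j>i$, then $|t_i|\le\eta/s$.
\item $\zeta(t,u)^-\le\lambda/K$ for all $t\in\supp\Lambda$ and $u\in I$, and $\sum_b\zeta(t^b,U^b)^-\le\lambda/K$ with probability at least $1-n^{-10}$.
\end{enumerate}
Condition (A1) bounds the variance and the size of the jumps. Condition (A2) says that each jump is almost local, and (A3) keeps the perturbed measures positive.

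\subsection{Matching a noise by two smaller ones}

\begin{lemma}\label{lem:quad}
Let $\cK\subset\R^L$ be compact and convex with $0\in\cK$, and let $y\in\rho(\cK-\cK)$ with $0\le\rho\le1/(4L^2)$. There is a finitely supported signed measure $\sigma$ on $\cK$, with $|\sigma|_\var\le16L^4\rho^2$, such that for every polynomial $f$ of degree at most $L$,
$$\int f\,d\sigma=f(y)-f(0)-\nabla f(0)\cdot y.$$
In particular $\sigma$ has mass zero.
\end{lemma}

\begin{proof}
Write $\|f\|_\cK=\max_\cK|f|$. Markov's inequality states that $\max_{[0,1]}|\phi'|\le2L^2\max_{[0,1]}|\phi|$ for a polynomial $\phi$ in one variable of degree at most $L$. Hence $|\nabla f(z)\cdot(z'-z)|\le2L^2\|f\|_\cK$ for $z,z'\in\cK$. Taking the difference for two values of $z'$ gives $\|\partial_yf\|_\cK\le4L^2\rho\|f\|_\cK$. We iterate this bound in Taylor's formula:
$$|f(y)-f(0)-\nabla f(0)\cdot y|\le\sum_{l\ge2}\frac{(4L^2\rho)^l}{l!}\|f\|_\cK\le16L^4\rho^2\|f\|_\cK.$$
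The convex hull of the linear forms $f\mapsto\pm f(z)$, $z\in\cK$, is a compact subset of a finite-dimensional space. By the separation theorem, the form $f\mapsto f(y)-f(0)-\nabla f(0)\cdot y$ belongs to $16L^4\rho^2$ times this hull.
\end{proof}

A \emph{sampling polynomial of order $s$} is a function of a signed measure $\nu$ of mass one on $I$, of the form
$$P(\nu)=\int_{I^\ell}T\,d(M+m\nu)^{\otimes\ell},$$
where $T$ is Borel with $|T|\le1$, $0<m\le1$, $\ell m\le s$, and $M$ is a positive measure of mass $1-m$. We put $\bar P(\nu)=P(\nu)$ if $\nu\ge0$ and $\bar P(\nu)=0$ otherwise, so that $|\bar P|\le1$.

\begin{lemma}\label{lem:taylor}
Let $P$ be a sampling polynomial of order $s$, $\nu$ a probability measure and $\zeta$ a signed measure of mass zero. Assume either that $|\zeta|_\var\le2/s$, or that $\nu\ge\lambda/4$ and $\zeta$ has a density with $\int(d\zeta/d\lambda)^2d\lambda\le1/s$. Then the coefficient of $\theta^l$ in $P(\nu+\theta\zeta)$ is at most $2^l/\sqrt{l!}$ in absolute value.
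\end{lemma}

\begin{proof}
In the first case, the coefficient is bounded by $\binom\ell l(m|\zeta|_\var)^l\le2^l/l!$. In the second case, let $\pi=M+m\nu$ and $\psi=d(m\zeta)/d\pi$. Then $\int\psi\,d\pi=0$, and $\int\psi^2d\pi\le4m/s$ because $\pi\ge m\lambda/4$. The coefficient is the integral of $T\sum_S\prod_{i\in S}\psi(u_i)$ against $\pi^{\otimes\ell}$, where $S$ ranges over the subsets of $\{1,\ldots,\ell\}$ of size $l$. The products are orthogonal, so the Cauchy--Schwarz inequality gives the bound $\binom\ell l^{1/2}(4m/s)^{l/2}\le2^l/\sqrt{l!}$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop:match}
Let $K^3\le s\le n$, $s'=s/(K^2L^8)$ and $\Lambda\in\cA(s)$. There are finitely supported positive measures $\Lambda'$ and $\Lambda''$ such that:
\begin{enumerate}[label=(\alph*)]
\item Their images under $t\mapsto Kt$ belong to $\cA(s')$.
\item For $\xi=\xi_{\Lambda'}$ and for $\xi=\xi_{\Lambda''}$, we have $(\E\|\x\ignorespaces i\|^2)^{1/2}\le K^2(\eta s^{-1/q}+s^{-1/2})$.
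\item For every probability measure $\nu\ge\frac34\lambda$ and every sampling polynomial $P$ of order $s$,
$$\big|\E\bar P(\nu+\xi_{\Lambda+\Lambda''})-\E\bar P(\nu+\xi_{\Lambda'})\big|\le1/n.$$
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ \emph{Construction.} Let $\kappa=s/K^3$ and let $J$ be the integer with $2^{J-1}\le\kappa<2^J$. Then $1\le J\le L$. Writing $\tau_j=\tau_j(s)$, we have $\tau_j=(2^jK^3s)^{-1/2}$ for $j<J$ and $\tau_j=1/s$ for $j\ge J$. With $(e_j)$ the canonical basis of $\R^L$, set
$$\cK_j:=[0,\tau_j]\,e_j\quad(j<J),\qquad \cK_J:=\frac1s\,\mathrm{conv}\{0,\ e_J,\ e_J+e_{J+1},\ \ldots,\ e_J+\cdots+e_L\}.$$
Note that $\zeta(e_J+\cdots+e_i,u)=\lambda_i(u)-\lambda_{J-1}(u)$ and that $2^{j-1}\tau_j\le K^{-3}$ for $j\le J$. Hence, for $j\le J$ and $y\in\cK_j$,
\begin{equation}\label{eq:localpart}
\zeta(y,u)\text{ is carried by }Q_{j-1}(u),\qquad|\zeta(y,u)|_\var\le2\tau_j,\qquad\zeta(y,u)^-\le K^{-3}\lambda.
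\end{equation}

For $t\in\supp\Lambda$, write $t=t^{(1)}+\cdots+t^{(J)}$, where $t^{(j)}=t_je_j$ for $j<J$ and $t^{(J)}=\sum_{i\ge J}t_ie_i$. Put $t^{<j}=\sum_{i<j}t_ie_i$. The symmetric convex set $\cK_J-\cK_J$ contains $\tau_Je_i$ for all $i\ge J$. So, for every $j\le J$, we have $t^{(j)}\in\rho(\cK_j-\cK_j)$ with $\rho=L|t^{(j)}|/\tau_j$, and $\rho\le L^{-3}$ by (A1). Lemma \ref{lem:quad} with $y=t^{(j)}$ gives a signed measure $\sigma_{t,j}$ on $\cK_j$, which is zero if $t^{(j)}=0$, with
$$|\sigma_{t,j}|_\var\le\min\{1,\ L^7|t|^2\tau_j^{-2}\}.$$
Let $\Lambda_j'$ be the image of $\Lambda(dt)\sigma_{t,j}^+(dy)$ under $(t,y)\mapsto t^{<j}+y$, and let $\Lambda'=\sum_{j\le J}\Lambda_j'$. Define $\Lambda''$ in the same way from $\sigma_{t,j}^-$. We prove (a) and (b) for $\Lambda'$; the proof for $\Lambda''$ is identical.

We say that a point $t^{<j}+y$ coming from $\Lambda_j'$ has \emph{type} $j$, \emph{prefix} $t^{<j}$ and \emph{local part} $y$. It occurs only when $t^{(j)}\ne0$. In that case (A2) gives
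\begin{equation}\label{eq:prefix}
|t^{<j}|\le\eta/s,\qquad\text{and hence}\qquad-K^{-3}\lambda\le\zeta(t^{<j},u)\le K^{-3}\lambda,
\end{equation}
since $(\eta/s)\sum_{i<J}2^{i-1}\le\kappa/s$. By (A1), the mass $m_j$ of $\Lambda_j'$ satisfies
\begin{equation}\label{eq:mass}
m_j\le\frac{L^7\eta}{s\tau_j^2}\le L^7\eta K^32^j\le2^{j-2},\qquad\text{so that}\qquad\sum_{j\le J}m_j\le2^{J-1}\le\kappa\le n.
\end{equation}

$\bullet$ \emph{Proof of (a).} A point of type $j$ has norm at most $\tau_j$, and its $i$-th coordinate is at most $\tau_i$ in absolute value. By \eqref{eq:mass}, $\int|Kt|^2\Lambda'(dt)\le K^2L^8\eta/s=\eta/s'$. Since $\tau_i(s')\ge KL^4\tau_i(s)$, condition (A1) follows.

If $2^i\le s'/K^3$, then $i<J$. If moreover a point has a nonzero coordinate of index larger than $i$, then its $i$-th coordinate belongs to its prefix. So (A2) follows from \eqref{eq:prefix} and $K\eta/s\le\eta/s'$.

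The first part of (A3) follows from \eqref{eq:localpart} and \eqref{eq:prefix}. For the second part, consider the Poisson process with intensity $\Lambda'\otimes\lambda$. For $j\le J$ and $Q\in\cD_{j-1}$, count its points of type $j$ with $U^b\in Q$. For $Q\in\cD_{J-1}$, also count its points of all types with $U^b\in Q$. By \eqref{eq:mass}, these are at most $3n$ Poisson variables with means at most $1$. With probability at least $1-3n/L!\ge1-n^{-10}$, none of them exceeds $L$.

On this event, by \eqref{eq:localpart}, the local parts contribute at most $L^2K^{-3}\lambda$ to the sum of the negative parts. For $i<J$, an interval of $\cD_{i-1}$ contains at most $L2^{J-i}$ points. So the $i$-th coordinates of the prefixes contribute at most $L2^{J-i}\,2^{i-1}(\eta/s)\lambda\le LK^{-3}\lambda$. After multiplication by $K$, the total is at most $2L^2K^{-2}\lambda\le\lambda/K$.

$\bullet$ \emph{Proof of (b).} By \eqref{eq:local} and \eqref{eq:localpart}, the sum of the local parts has seminorm at most the sum of the numbers $\tau_j\diam\gamma(Q_{j-1}(U^b))$, where $j$ is the type of the point $b$. This is a compound Poisson variable. Its variance is at most $\sum_jm_j\tau_j^2\le L^8/s$. Since $1/(s\tau_j)\le(2^j/\kappa)^{1/2}$ and $q\ge2$, its mean is
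$$\sum_{j\le J}m_j\tau_jh_{j-1}\le CL^7\eta\sum_{j\le J}(2^j/\kappa)^{1/2}\,2^{-j/q}\le CL^8\eta\,\kappa^{-1/q}.$$

For the prefixes we use cancellation. Fix $i<J$ and $Q\in\cD_{i-1}$. For $u\in Q$, the measures $d_i(u)$ are equal up to sign and have seminorm at most $\diam\gamma(Q)$. The $i$-th coordinates of the prefixes of the points in $Q$ thus add up to this measure times a centered variable. By \eqref{eq:prefix} and \eqref{eq:mass}, this variable has variance at most $(\eta/s)^2\kappa2^{-(i-1)}$. By Minkowski's inequality, the seminorm of the sum of the prefixes is bounded in $L^2(\PP)$ by
$$\frac\eta s\sum_{i<J}(\kappa2^{i-1})^{1/2}h_{i-1}\le CL\,\frac\eta s\,\kappa^{1-1/q}\le CL\eta\,\kappa^{-1/q}.$$
As $\kappa^{-1/q}\le Ks^{-1/q}$ and $CL^8\le K$, this proves (b).

$\bullet$ \emph{Proof of (c).} Let $\nu'\ge\lambda/2$ be a probability measure, and consider the polynomial $f(t)=\int_IP(\nu'+\zeta(t,u))\,du$. Fix $t\in\supp\Lambda$ and $j\le J$ with $t^{(j)}\ne0$. The measure $\nu'+\zeta(t^{<j},u)$ depends on $u$ only through $Q_{j-1}(u)$. So \eqref{eq:mart} gives
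\begin{equation}\label{eq:grad}
\partial_if(t^{<j})=0\qquad\text{for all }i\ge j.
\end{equation}
By \eqref{eq:prefix}, this measure is a probability measure and is at least $\lambda/4$. Let $y\in\cK_j\cup\{t^{(j)}\}$. If $j=J$, then $|\zeta(y,u)|_\var\le2/s$. If $j<J$, the density of $\zeta(y,u)$ has squared $L^2(\lambda)$-norm at most $2^{j-1}\tau_j^2\le1/s$. In both cases Lemma \ref{lem:taylor} applies. Hence $f(t^{<j}+y)$ differs from its Taylor polynomial of degree $L$ in $y$ by at most $\sum_{l>L}2^l/\sqrt{l!}\le n^{-10}$. Lemma \ref{lem:quad} and \eqref{eq:grad} now give
$$\Big|f(t^{<j}+t^{(j)})-f(t^{<j})-\int f(t^{<j}+y)\,\sigma_{t,j}(dy)\Big|\le2n^{-10}.$$
This is trivially true when $t^{(j)}=0$. We sum over $j$ and integrate against $\Lambda$. Since the $\sigma_{t,j}$ have mass zero, we obtain
\begin{equation}\label{eq:generator}
\Big|\int(f(t)-f(0))\,(\Lambda+\Lambda''-\Lambda')(dt)\Big|\le2Ln^{-9}.
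\end{equation}

For $\theta\in[0,1]$, let $\xi_\theta$ be the noise with intensity $\theta(\Lambda+\Lambda'')+(1-\theta)\Lambda'$. Differentiating the compound Poisson series gives
$$\frac d{d\theta}\E\bar P(\nu+\xi_\theta)=\E\iint\big[\bar P(\nu+\xi_\theta+\zeta(t,u))-\bar P(\nu+\xi_\theta)\big]\,du\,(\Lambda+\Lambda''-\Lambda')(dt).$$
By (a), the measures $\Lambda'$ and $\Lambda''$ satisfy (A3), as does $\Lambda$. By thinning, $\nu+\xi_\theta\ge\lambda/2$ with probability at least $1-3n^{-10}$. On this event both arguments of $\bar P$ are positive measures, so \eqref{eq:generator} applies with $\nu'=\nu+\xi_\theta$. Outside it, the double integral is at most $6n$ in absolute value. The derivative is therefore at most $(2L+18)n^{-9}\le1/n$ in absolute value, which proves (c).
\end{proof}

\subsection{Iteration}

\begin{lemma}\label{lem:iter}
Let $N\le n$ satisfy $\eta N\ge K^3$, let $m=N/n$, and let $M$ be a positive measure of mass $1-m$ on $I$. For a signed measure $\nu$ of mass one, put $\Psi(\nu)=V^\star(\gamma_\#(M+m\nu))$ if $\nu\ge0$, and $\Psi(\nu)=0$ otherwise. Then
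$$\forall\Lambda\in\cA(\eta N),\qquad|\E\Psi(\lambda+\xi_\Lambda)-\Psi(\lambda)|\le a_n\Delta.$$
\end{lemma}

\begin{proof}
If $p=\infty$, all $p$-th powers below are to be omitted. Let $s_r=\eta N(K^2L^8)^{-r}$, and let $R$ be the first index with $s_R<K^3$. Then $R\le\sqrt{\log n}\le K/4$. For $0\le r\le R$, define
$$B_r:=\sup\big\{|\E\Psi(\nu+\xi_\Lambda)-\Psi(\nu)|:\ \Lambda\in\cA(s_r),\ \nu\text{ a probability measure with }\nu\ge(1-r/K)\lambda\big\}.$$
We must bound $B_0$. By \eqref{eq:lip}, $\Psi$ has oscillation at most $2m$ on probability measures. So (A3) gives $B_R\le2m+2n^{-10}\le4m$.

Now fix $r<R$ and a pair $(\Lambda,\nu)$ as in the definition of $B_r$. Let $\Lambda'$ and $\Lambda''$ be given by Proposition \ref{prop:match} with $s=s_r$.

$\bullet$ \emph{Effect of the new noises.} Let $\xi$ be $\xi_{\Lambda'}$ or $\xi_{\Lambda''}$, and let $\nu'\ge(1-(r+1)/K)\lambda$ be a probability measure. We claim that
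\begin{equation}\label{eq:small}
|\E\Psi(\nu'+\xi)-\Psi(\nu')|\le\frac1KB_{r+1}+(Km)^p\,\E\|\xi\|^p+\frac Cn.
\end{equation}
By Proposition \ref{prop:match}(a), $\nu'+\xi$ and $\nu'+K\xi$ are probability measures on an event $G$ of probability at least $1-n^{-10}$.

First apply \eqref{eq:H} at the law $\gamma_\#(M+m\nu')$, with $x$ optimal for this law up to $1/n$. On $G$,
$$\Psi(\nu'+\xi)\le\Psi(\nu')+\frac1n+m\int g\circ\gamma\,d\xi+m^p\|\xi\|^p.$$
The linear term is centered, and its expectation on $G^c$ is at most $(\E\|\xi\|^2\,\PP(G^c))^{1/2}\le1/n$ in absolute value. This proves the upper bound on $\E\Psi(\nu'+\xi)-\Psi(\nu')$ in \eqref{eq:small}.

Next, on $G$, apply \eqref{eq:H} at the law associated with $\nu'+\xi$, once towards $\nu'$ and once towards $\nu'+K\xi$. Average the two inequalities with weights $1-1/K$ and $1/K$. The linear terms cancel, and taking the infimum over $x$ gives
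$$\Psi(\nu'+\xi)-\Psi(\nu')\ge\frac1K\big(\Psi(\nu'+K\xi)-\Psi(\nu')\big)-(Km\|\xi\|)^p.$$
Since $K\xi$ is a noise with intensity in $\cA(s_{r+1})$, taking expectations completes the proof of \eqref{eq:small}.

$\bullet$ \emph{Use of an estimator.} Let $y_r=s_r/m\in[1,k]$ and $\ell=\lfloor y_r\rfloor$. Choose an estimator $T$ with $\ell$ samples and worst-case error at most $\cM_\ell+1/n$. Composing $T$ with $\gamma$ in each variable gives a sampling polynomial $P$ of order $s_r$ such that $|\bar P-\Psi|\le\cM_\ell+1/n$ everywhere. By Proposition \ref{prop:match}(c), with independent noises,
$$\big|\E\Psi(\nu+\xi_\Lambda+\xi_{\Lambda''})-\E\Psi(\nu+\xi_{\Lambda'})\big|\le2\cM_\ell+3/n.$$
We remove $\xi_{\Lambda'}$ by \eqref{eq:small} with $\nu'=\nu$. We remove $\xi_{\Lambda''}$ by \eqref{eq:small} with $\nu'=\nu+\xi_\Lambda$, conditionally on $\xi_\Lambda$; by (A3), this is allowed outside an event of probability at most $n^{-10}$. Since $1\le p\le2$ and $m\le1$, Proposition \ref{prop:match}(b) gives
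$$(Km)^p\,\E\|\xi\|^p\le CK^6\big[(\eta y_r^{-1/q})^p+y_r^{-1/2}\big].$$
Altogether,
\begin{equation}\label{eq:rec}
B_r\le\frac2KB_{r+1}+CK^6\,e(y_r),\qquad e(y):=\cM_{\lfloor y\rfloor}+y^{-1/2}+(\eta y^{-1/q})^p.
\end{equation}

$\bullet$ \emph{Summation.} Put also $y_R=s_R/m$. Since $y_0=k/K^4$, we have $(2/K)^r=(2L^4)^rK^2(y_r/k)^{1/2}$ for $r\le R$. For $1\le y\le k$, we have $(y/k)^{1/2}y^{-p/q}\le k^{-p/q}+k^{-1/2}$. Together with $\eta\le k/n$, this gives $(y/k)^{1/2}e(y)\le C\Delta$. For the last index,
$$(y_R/k)^{1/2}B_R\le4(K^3m/k)^{1/2}\le4K^2\Delta.$$
Iterating \eqref{eq:rec} yields $B_0\le C(R+1)(2L^4)^RK^8\Delta\le a_n\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

\begin{proof}
We replace $\mu$ by $\mu_n$ in batches, so that the part of $\mu$ which has not yet been sampled keeps the measures positive. Let $U_1,U_2,\ldots$ be i.i.d. with law $\lambda$. For $0\le i\le n$, set
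$$M_i:=\frac1n\sum_{l\le i}\delta_{U_l},\qquad\phi(i):=\E V^\star\big(\gamma_\#(M_i+(1-i/n)\lambda)\big).$$
Then $\phi(0)=V^\star(\mu)$ and $\phi(n)=\E V^\star(\mu_n)$. By \eqref{eq:lip}, $\phi$ is $(2/n)$-Lipschitz.

Suppose that $N:=n-i$ satisfies $\eta N\ge K^3$, so that $N\ge K^7$. Let $N'=\lfloor N/(2K)\rfloor\ge N/(4K)$ and $\Lambda=N'\delta_{(1/N,\ldots,1/N)}$. The noise $\xi_\Lambda$ is a sum of $\Pi$ jumps of the form $(\delta_u-\lambda)/N$, where $\Pi$ is Poisson with mean $N'$.

We check that $\Lambda\in\cA(s)$ for $s=\eta N$. Conditions (A1) and (A2) hold because $1/N=\eta/s$ and $\eta\le L^{-4}$. Condition (A3) holds because each jump has negative part $\lambda/N$ and $\PP(\Pi>N/K)\le e^{-cN/K}\le n^{-10}$.

We apply Lemma \ref{lem:iter} with $M=M_i$, conditionally on $U_1,\ldots,U_i$, and then take expectations:
$$\big|\E[\phi(i+\Pi)\mathbf 1_{\Pi\le N}]-\phi(i)\big|\le a_n\Delta.$$
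As $\E|\Pi-N'|\le\sqrt n$, it follows that $|\phi(i+N')-\phi(i)|\le a_n\Delta+Cn^{-1/2}$.

Start from $i=0$ and repeat this step as long as $\eta N\ge K^3$. Each step multiplies $N$ by at most $1-1/(4K)$, so there are at most $4K\log n+1$ steps. At the end, $N/n<K^7/k$, and therefore $|\phi(n)-\phi(i)|\le2K^7/k$. Since $\Delta\ge k^{-1/2}\ge n^{-1/2}$, we obtain
$$|\E V^\star(\mu_n)-V^\star(\mu)|\le a_n\Delta.$$
Changing one sample changes $V^\star(\mu_n)$ by at most $2/n$. By the Efron--Stein inequality, the variance of $V^\star(\mu_n)$ is at most $2/n$. All constants are independent of $\mu$, so (a) follows.

For (b), let $\theta=(\alpha/p-1/q)_+$ and $k=\lfloor n^{1/(1+\theta)}\rfloor$. Since $\alpha\le1/2$, the first two terms of $\Delta$ have sum at most $(1+A)k^{-\alpha}$. If $p<\infty$, the third is at most $k^{-p(\theta+1/q)}\le k^{-\alpha}$. Hence $\Delta\le C(1+A)n^{-\alpha/(1+\theta)}$.
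\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

We use one coverage functional at each scale. It is easy to estimate, but its empirical version is biased. We then cap each of them at a level which makes the fine scales invisible at the rate $n^{-\alpha}$.

For $j\ge1$, let $h=2^{-j}$ and $m=2^{jq}$; their dependence on $j$ is left implicit. Divide $[0,1)^q$ into $m$ cubes $Q_1,\ldots,Q_m$ of side $h$. With $W$ uniform on $[0,1]^q$, let
$$\varphi_i(z):=\PP(z+hW\in Q_i\ \text{modulo }\mathbb Z^q).$$
These are products of hat functions, and
$$\sum_i\varphi_i=1,\qquad\sum_i|\varphi_i(z)-\varphi_i(z')|\le\frac{2q}h|z-z'|,\qquad\int\varphi_i\,dz=\frac1m,\qquad\int\varphi_i^2\,dz=\frac{(2/3)^q}m.$$
With $f(y)=(1-y)^m$, define
$$G_j(\mu):=\frac hm\sum_{i=1}^m\Big[f\Big(\int\varphi_i\,d\mu\Big)-f(1/m)\Big].$$
By convexity, $0\le G_j\le h$, and $G_j$ vanishes at the uniform law.

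\begin{lemma}\label{lem:cover}
Let $n\ge m$.
\begin{enumerate}[label=(\alph*)]
\item There is an estimator $\hat G_j\in[0,h]$ with $n$ samples such that $\E|\hat G_j-G_j(\mu)|\le h/\sqrt n$ for all $\mu$.
\item If $\mu$ is uniform, then $\PP(G_j(\mu_n)\ge c\,hm/n)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W_1,W_2,\ldots$ be independent copies of $W$. The proportion of the cubes missed by the points $Z_l+hW_l$, $l\le m$, modulo $\mathbb Z^q$, has expectation $m^{-1}\sum_if(\int\varphi_i\,d\mu)$. By the Efron--Stein inequality, its variance is at most $1/(2m)$. Average it over $\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks and integrate out the $W_l$. The result has variance at most $1/n$. Subtracting $f(1/m)$, multiplying by $h$ and projecting on $[0,h]$ gives $\hat G_j$.

(b) Let $Y_i=m\int\varphi_i\,d\mu_n-1$. Then $\sum_iY_i=0$, so the linear terms cancel when we expand $f$ around $1/m$. Since $f$ is convex and $f''\ge cm^2$ on $[0,2/m]$,
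$$G_j(\mu_n)\ge c\,\frac hm\sum_i\min\{Y_i^2,1\}.$$
We have $\E Y_i^2=((2/3)^qm-1)/n\ge cm/n$ and $\E Y_i^4\le3(m/n)^2+(m/n)^3\le4(m/n)^2$. By the Paley--Zygmund inequality, $\PP(Y_i^2\ge cm/n)\ge c$ for every $i$. The proportion of the indices $i$ for which this event occurs lies in $[0,1]$ and has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
$\bullet$ \emph{The objective.} For $y$ in the probability simplex of $\R^m$, let
$$g_{j,y}(z):=\frac hm\sum_{i=1}^m\big[f(y_i)+f'(y_i)(\varphi_i(z)-y_i)-f(1/m)\big].$$
Since $|f'|\le m$, this function is $2q$-Lipschitz and bounded by $3h$. By convexity, $G_j(\mu)=\max_y\int g_{j,y}\,d\mu$. Put $\theta=(\alpha/p-1/q)_+$ and $b_j=m^{-1/q-\theta}\le h$.

If $\theta>0$, so that $b_j^p=m^{-\alpha}$, we take $x=(j,y,\vartheta)$ with $\vartheta\in[0,1]$, and
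$$V(x,\mu):=\Big|\int(\vartheta g_{j,y}-b_j)\,d\mu\Big|^p-b_j^p,\qquad F_j(s):=(b_j-s)_+^p-b_j^p.$$
If $\theta=0$, we take $x=(j,y)$ and
$$V(x,\mu):=-m^{1/q-\alpha}\int g_{j,y}\,d\mu,\qquad F_j(s):=-m^{1/q-\alpha}s.$$
In both cases $V/C$ satisfies $(H_p)$. In the second case this is because $V$ is linear in $\mu$ and $\alpha\ge1/q$. In the first case it follows from the inequality
$$|s'|^p\le|s|^p+p\,\mathrm{sgn}(s)|s|^{p-1}(s'-s)+2|s'-s|^p,\qquad1\le p\le2.$$
It thus suffices to prove the two bounds for $V$. In both cases $V^\star(\mu)=\inf_jF_j(G_j(\mu))$, the function $F_j$ is $2$-Lipschitz on $[0,h]$, and
\begin{equation}\label{eq:F}
-m^{-\alpha}\le F_j(s)\le-m^{-\alpha}\min\{1,s/b_j\},\qquad F_j(0)=0,\qquad0\le s\le h.
\end{equation}

$\bullet$ \emph{The minimax error.} Let $T$ be the minimum of $0$ and of the $F_j(\hat G_j)$ over the scales $j$ with $m\le n$. By \eqref{eq:F}, ignoring the other scales changes $V^\star$ by at most $n^{-\alpha}$. By Lemma \ref{lem:cover}(a),
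$$\E|T-V^\star(\mu)|\le n^{-\alpha}+\frac2{\sqrt n}\sum_{j\ge1}2^{-j}\le3n^{-\alpha}.$$

$\bullet$ \emph{The empirical minimum.} Let $\mu$ be uniform, so that $V^\star(\mu)=0$. For large $n$, take the largest $j$ such that $m^{1+\theta}\le n$. Then $m\le n\le Cm^{1+\theta}$, and hence $hm/n\ge cb_j$. By Lemma \ref{lem:cover}(b) and \eqref{eq:F}, with probability at least $c$,
$$V^\star(\mu_n)\le F_j(G_j(\mu_n))\le-c\,m^{-\alpha}\le-c\,n^{-\alpha/(1+\theta)}.$$
Since $\alpha/(1+\theta)=\beta_{p,q}(\alpha)$, the proof is complete.
\end{proof}

\medskip
\noindent\emph{Typographical note.} The quantity bounded in Proposition \ref{prop:match}(b) is $(\E\|\xi\|^2)^{1/2}$.

\end{document}
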